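# Stagnation of a Hybrid Conjugate Gradient Method on Stiefel Manifold: Sharp Limits on Its Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu's hybrid Fletcher-Reeves and Dai-Yuan method on the Stiefel manifold $St(n,p)$ has a descent parameter $\omega$ and a mixing weight $\varphi$. Its convergence analysis assumes $\omega\ge1$. We show that for $p=1$, exact line searches and any $\omega<1$, the method fails on the linear eigenvalue problem for every symmetric matrix and every starting vector with components in at least three eigenspaces. The iterates converge, but not to an eigenvector. For a nondecreasing sequence $\omega_k<1$, each such run satisfies $\liminf\|g_k\|=0$ if and only if $\sum_k(\omega_1\cdots\omega_k)^2=\infty$. We prove the same criterion for strictly convex quadratics, excluding runs that finish in one step, and a local version near nondegenerate minimizers for every $p$. With Wu's non-monotone line search, $n\ge3$ and constant parameters, the method is globally convergent if and only if $\varphi=1$ and $\omega\ge1$. In all other cases it stalls on a suitably scaled eigenvalue problem.

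**Keywords:** Hybrid conjugate gradient method; Stiefel manifold; Linear eigenvalue problem; Lower bound; Nonconvergence

## 1 Introduction

Orthogonality constraints arise whenever eigenvectors or invariant subspaces are computed by optimization, and conjugate gradient methods suit such problems because they need little storage. Wu [1] combined the Fletcher-Reeves (FR) method [2] and the Dai-Yuan (DY) method [3] on the Stiefel manifold, using the sufficient descent modification of Zhang, Zhou and Li [4] and the Cayley retraction and transport [5][6]. The directions satisfy $\langle d_k,g_k\rangle=-\omega\|g_k\|^2$. Theorem 4 of [1] asserts global convergence for $\omega\ge1$. The necessity of this restriction is inferred there from unsuccessful eigenvalue computations with $\omega=0.1$ and $\omega=0.5$.

With exact line searches, the method multiplies the FR coefficient by $1/\omega$. In Euclidean space, Powell [7] observed that FR can preserve a bad search angle. Gilbert and Nocedal [8] proved convergence for $|\beta_k|\le\beta_k^{FR}$ and gave an example of failure with $|\beta_k|\le c\beta_k^{FR}$ for a constant $c>1$. Hu and Storey [9] and Dai et al. [10] gave more general sufficient conditions. Closest to our work, Dai [11] gave a series condition on products of the coefficients, with an example showing that it is in a sense necessary. Failures caused by exponentially growing directions are surveyed in [12]. More recently, Das Gupta et al. [13] computed worst-case functions for FR, and Lucambio Pérez and Prudente [14] constructed counterexamples for FR and DY in vector optimization. These negative results concern specially chosen functions or initial directions. They leave open whether a slightly enlarged coefficient does any harm on a given eigenvalue problem, started in the usual way.

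We prove that on the sphere, with exact line searches, it causes failure in every run that does not finish within one step. The series condition that guarantees convergence for general objectives is therefore necessary on each individual instance (Theorem 5). The proof rests on an exact identity for the loss of orthogonality between consecutive gradients. We also determine the constant parameters for which the algorithm of [1] converges with its own line search (Corollary 9). This shows that Theorem 4 of [1] needs a correction.

Section 2 describes the method and a sufficient condition for convergence. Section 3 contains the lower bounds. Section 4 applies them to the linear eigenvalue problem, and Section 5 concludes.

## 2 Preliminaries on the hybrid method

### 2.1 Retraction and vector transport

Let $St(n,p)=\{X\in\mathbb R^{n\times p}:X^TX=I\}$, where $1\le p<n$, with the Frobenius inner product. Let $g(X)$ be the projection of the Euclidean gradient of $F$ onto the tangent space $T_X$. For $Y\in T_X$, put $P_X=I-\frac12XX^T$ and

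$$\Omega_Y=P_XYX^T-XY^TP_X,\qquad Q_Y=(I-\tfrac12\Omega_Y)^{-1}(I+\tfrac12\Omega_Y),\qquad R_X(Y)=Q_YX .$$

The matrix $Q_Y$ is orthogonal, $\Omega_YX=Y$, and the vector transport is $D\mapsto Q_YD$. The formulas printed in [1] contain $Q_Y^{-1}$, which would move along $-Y$. We use the sign that makes $R$ a retraction.

**Assumption 1** *$F$ is $C^3$ near $St(n,p)$. Either $\mathcal H_X=T_X$ for all $X$, or $F(XO)=F(X)$ for all orthogonal $O$ and $\mathcal H_X=\{Y:X^TY=0\}$.*

In both cases $g(X)\in\mathcal H_X$ and $Q\mathcal H_X=\mathcal H_{QX}$ for orthogonal $Q$. All search directions below therefore lie in these spaces. By compactness there is a constant $L$ such that, for all $X$ and $Y\in T_X$,

$$\begin{gathered}\|R_X(Y)-X\|,\quad\|g(R_X(Y))-g(X)\|,\quad\|Q_Y^Tg(R_X(Y))-g(X)\|\ \le\ L\|Y\|,\\ |F(R_X(Y))-F(X)-\langle g(X),Y\rangle|\le L\|Y\|^2.\end{gathered}\tag{1}$$

Define a linear operator on $\mathcal H_X$ by $H_XY=Dg(X)[Y]-\Omega_Yg(X)$. At a stationary point it is the Riemannian Hessian. Since $\frac d{ds}R_X(sY)=Q_{sY}(I-\frac{s^2}4\Omega_Y^2)^{-1}Y$, Taylor's formula gives, uniformly in $X$,

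$$\begin{aligned}Q_Y^Tg(R_X(Y))&=g(X)+H_XY+O(\|Y\|^2),\\ F(R_X(Y))&=F(X)+\langle g(X),Y\rangle+\tfrac12\langle H_XY,Y\rangle+O(\|Y\|^3).\end{aligned}\tag{2}$$

### 2.2 Search directions and line searches

We allow the parameters $\omega_k>0$ and $\varphi_k\in[0,1]$ to depend on $k$. Write $g_k=g(X_k)$, $Q_k=Q_{\alpha_kd_k}$ and $X_{k+1}=Q_kX_k$. A run stops only if $g_k=0$. Let $\Pi_k$ be the orthogonal projection onto $g_k^\perp$. The directions are $d_0=-\omega_0g_0$ and

$$d_k=-\omega_kg_k+\beta_k\Pi_kQ_{k-1}d_{k-1},\qquad 
\beta_k=\frac{\varphi_k\|g_k\|^2}{-\langle d_{k-1},g_{k-1}\rangle}+\frac{(1-\varphi_k)\|g_k\|^2}{\langle Q_{k-1}d_{k-1},g_k\rangle-\langle d_{k-1},g_{k-1}\rangle}.$$

The second fraction is omitted when $\varphi_k=1$. For constant $\omega_k$ this is formula (6) of [1]. The same definitions apply in $\mathbb R^n$, with $Q_k=I$ and $x_{k+1}=x_k+\alpha_kd_k$.

Put

$$w_k=\frac{d_k}{\omega_k\|g_k\|^2},\quad W_k=\|w_k\|,\quad h_k=\frac{w_k}{W_k},\quad \ell_k=\alpha_k\|d_k\|,\quad \pi_k=\omega_1\cdots\omega_k,\quad\pi_0=1.$$

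Let $t_k$ be the tangent of the angle between $d_k$ and $-g_k$. Then

$$\langle g_k,h_k\rangle=-1/W_k,\qquad \|g_k\|^2W_k^2=1+t_k^2.\tag{3}$$

With $\tau_k=1+\langle Q_{k-1}w_{k-1},g_k\rangle$, the recurrence becomes

$$w_k=-\frac{g_k}{\|g_k\|^2}+\sigma_k\Pi_kQ_{k-1}w_{k-1},\qquad \sigma_k=\frac1{\omega_k}\Big(\varphi_k+\frac{1-\varphi_k}{\tau_k}\Big).\tag{4}$$

We consider two line searches.

**(E) Exact line search.** The step $\alpha_k$ is the smallest positive number with $\langle g_{k+1},Q_kd_k\rangle=0$. Then $\sigma_k=1/\omega_k$ for every choice of $\varphi_k$, and for $k\ge1$,

$$t_k=\frac{\|g_k\|W_{k-1}}{\omega_k},\qquad \pi_k^2W_k^2=\pi_{k-1}^2W_{k-1}^2(1+t_k^{-2}).\tag{5}$$

**(N) The non-monotone line search of [1].** Fix $\rho,\delta_1,\delta_2,\eta\in(0,1)$ and a first trial step $\bar\alpha_0>0$. For $k\ge1$ the trial step is the Barzilai-Borwein value
$$\bar\alpha_k=\frac{\alpha_{k-1}\|d_{k-1}\|^2}{|\langle g_k-g_{k-1},d_{k-1}\rangle|},$$
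or $1$ if the denominator vanishes. The step $\alpha_k$ is the largest of the numbers $\bar\alpha_k\rho^j$, $j\ge0$, for which

$$F(X_{k+1})\le\mu_k-\delta_1\ell_k/W_k-\delta_2\ell_k^2.\tag{6}$$

The reference values are those of Zhang and Hager [15]: $\mu_0=F(X_0)$, $\xi_0=1$, $\xi_{k+1}=\eta\xi_k+1$ and $\mu_{k+1}=(\eta\xi_k\mu_k+F(X_{k+1}))/\xi_{k+1}$. Since $\xi_{k+1}\le1/(1-\eta)$,

$$0\le\mu_{k+1}-F(X_{k+1})\le\eta\,(\mu_k-F(X_{k+1})).\tag{7}$$

Below, $C$ and $\kappa$ denote positive constants independent of $k$, which may change from line to line. The next lemma adapts the known Euclidean argument [9][10][11].

**Lemma 2** *Suppose that a run is infinite, that $\sum W_k^{-2}<\infty$, and that $|\sigma_k|\le a_{k-1}/a_k$ for positive numbers $a_k$ with $\sum a_k^2=\infty$. Then $\liminf\|g_k\|=0$. Under Assumption 1, the condition $\sum W_k^{-2}<\infty$ holds for rule (N) whenever $\inf\omega_k>0$.*

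**Proof.** If $\|g_k\|\ge\zeta>0$ for all $k$, then (4) gives $a_k^2W_k^2\le a_{k-1}^2W_{k-1}^2+a_k^2/\zeta^2$. Hence $W_k^{-2}\ge\zeta^2a_k^2/\sum_{j\le k}a_j^2$. These terms have a divergent sum by the Abel-Dini theorem, a contradiction.

Under (N), the bounds (1) show that every length up to $(1-\delta_1)/((L+\delta_2)W_k)$ passes (6). They also give $\bar\alpha_k\ge\min\{1,1/L\}$ for $k\ge1$. As $\|d_k\|\ge\omega_k/W_k$, we obtain $\ell_k\ge\kappa/W_k$. By (6) and (7), $\mu_k-\mu_{k+1}\ge(1-\eta)\delta_2\ell_k^2$, and $\mu_k$ is bounded below. ■

## 3 Stagnation of the hybrid FR and DY method

### 3.1 Exact line search on the sphere and on quadratics

In Sections 3.1 and 3.2 we use rule (E) and assume

$$0<\omega_1\le\omega_2\le\cdots,\qquad \omega_k<1\ \text{ for all }k\ge1.\tag{8}$$

Let $A$ be symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and let $F(x)=\frac12x^TAx$. We treat two problems together.

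* **(S)** Minimize $F$ on the sphere $St(n,1)$, where $x_0$ has nonzero components in at least three eigenspaces of $A$. Put $\Delta=\lambda_n-\lambda_1$ and $r_k=x_k^TAx_k$.
* **(Q)** Minimize $F$ on $\mathbb R^n$, where $\lambda_1>0$ and $x_0$ has nonzero components in at least two eigenspaces. Put $\Delta=\lambda_n$ and $r_k=0$.

In both cases $g_k=(A-r_kI)x_k$ and $\|A-r_kI\|_2\le\Delta$.

In (S), the Cayley curve is $x_k\cos\vartheta+h_k\sin\vartheta$, where $\vartheta=2\arctan(\ell/2)$. On it the Rayleigh quotient equals $r_{k+1}+\Gamma_k\sin^2(\vartheta-\vartheta_k)$ for some $\Gamma_k>0$ and $\vartheta_k\in(0,\pi/2)$. Rule (E) selects the global minimizer $\vartheta_k$. We put $c_k=\cos\vartheta_k$ and $s_k=\sin\vartheta_k$. In (Q), we put $c_k=1$, $s_k=\ell_k$ and $\Gamma_k=h_k^TAh_k$.

With $z_k=Q_kh_k$, both problems satisfy

$$\begin{gathered}x_{k+1}=c_kx_k+s_kh_k,\qquad x_k=c_kx_{k+1}-s_kz_k,\qquad g_{k+1}\perp h_k,\ z_k,\\ \Gamma_k=\langle z_k,(A-r_{k+1}I)z_k\rangle\le\Delta,\qquad \Gamma_ks_kc_kW_k=1,\qquad r_k-r_{k+1}=\Gamma_k(1-c_k^2).\end{gathered}\tag{9}$$

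It follows that

$$F(x_k)-F(x_{k+1})=\tfrac12\Gamma_ks_k^2\ge\frac1{2\Delta W_k^2}.\tag{10}$$

The hypotheses on $x_0$ give $g_0\ne0$ and $g_1\ne0$. Indeed, if $g_1=0$ in (S), the plane spanned by $x_0$ and $x_1$ is invariant under $A$. If $g_1=0$ in (Q), then $x_0$ is an eigenvector.

We measure the loss of orthogonality between consecutive gradients by

$$E_k=\frac{W_k}{s_k}\langle g_k,g_{k+1}\rangle .$$

Since $g_1\perp h_0$, we have $E_0=0$.

**Lemma 3** *In (S) and (Q) the run is infinite, and for all $k\ge1$,*

$$E_k=\frac{E_{k-1}}{\omega_k}+t_k^2\big[(1-\omega_k)\Gamma_{k-1}+\omega_k(r_{k-1}-r_k)+(r_k-r_{k+1})\big],\tag{11}$$

$$0<E_1\le E_k\le\Delta\,t_k\sqrt{1+t_k^2},\qquad E_{k-1}\le\omega_k\Gamma_{k-1}t_{k-1}t_k.\tag{12}$$

**Proof.** Suppose that $g_0,\dots,g_k$ are nonzero. Put $u=g_k/\|g_k\|$ and $z=z_{k-1}$. These vectors are orthonormal, and in (S) both are orthogonal to $x_k$. By (4) and (5), $\|g_k\|w_k=t_kz-u$.

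First, $x_{k-1}=c_{k-1}x_k-s_{k-1}z$ gives
$$\langle g_{k-1},g_k\rangle=c_{k-1}\|g_k\|^2-s_{k-1}\langle g_k,Az\rangle .$$
Multiplying by $W_{k-1}/s_{k-1}$ and using (5) and (9), we obtain

$$E_{k-1}=\omega_k^2t_k^2c_{k-1}^2\Gamma_{k-1}-\omega_kt_k\langle u,Az\rangle.\tag{13}$$

Next, $g_{k+1}\perp w_k$ gives $\langle g_k,g_{k+1}\rangle=t_k\|g_k\|\langle z,g_{k+1}\rangle$. The vector $(A-r_{k+1}I)x_k=g_k+(r_k-r_{k+1})x_k$ is orthogonal to $z$. Thus $\langle z,g_{k+1}\rangle=s_k\langle z,(A-r_{k+1}I)h_k\rangle$, and

$$E_k=t_k\langle z,(A-r_{k+1}I)(t_kz-u)\rangle=t_k^2(\Gamma_{k-1}+r_k-r_{k+1})-t_k\langle u,Az\rangle.\tag{14}$$

Eliminating $\langle u,Az\rangle$ between (13) and (14), and using the last relation of (9), proves (11).

The bracket in (11) is positive. By induction $E_k\ge E_1>0$, so $g_{k+1}\ne0$ and the run continues. The middle expression in (14) gives the upper bound on $E_k$.

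Finally, $g_k\perp h_{k-1}$. By (3), the component of $g_{k-1}$ orthogonal to $h_{k-1}$ has norm $t_{k-1}/W_{k-1}$. Therefore
$$E_{k-1}=c_{k-1}\Gamma_{k-1}W_{k-1}^2\langle g_{k-1},g_k\rangle\le\Gamma_{k-1}t_{k-1}W_{k-1}\|g_k\|=\omega_k\Gamma_{k-1}t_{k-1}t_k.\qquad■$$

Identity (11) shows at once that $E_k$ grows at least like $1/\pi_k$. Stagnation requires growth like $1/\pi_k^2$, which the next lemma provides.

**Lemma 4** *Let $b=E_1/\Delta$ and $y_*=\omega_1b^2/((1+b)t_1)$. Then $t_k\ge y_*/\pi_k$ and $E_k\ge\kappa/\pi_k^2$ for all $k\ge1$.*

**Proof.** Put $y_k=\pi_kt_k$. For $k\ge2$, discard the last two terms of the bracket in (11), and bound $\Gamma_{k-1}$ from below by (12). With the weighted arithmetic-geometric mean inequality, this gives

$$\frac{\pi_k^2E_k}{\pi_{k-1}^2E_{k-1}}\ge\omega_k+(1-\omega_k)\frac{y_k}{y_{k-1}}\ge\Big(\frac{y_k}{y_{k-1}}\Big)^{1-\omega_k}.$$

Fix $k\ge2$. Let $\underline y_k=\min_{1\le j\le k}y_j$ and $v_j=\log(y_j/\underline y_k)\ge0$. Summation by parts and (8) give

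$$\log\frac{\pi_k^2E_k}{\pi_1^2E_1}\ge\sum_{j=2}^k(1-\omega_j)(v_j-v_{j-1})=(1-\omega_k)v_k+\sum_{j=2}^{k-1}(\omega_{j+1}-\omega_j)v_j-(1-\omega_2)v_1\ge-v_1.$$

Hence, for every $k\ge1$,

$$\pi_k^2E_k\ge\omega_1E_1\,\underline y_k/t_1.\tag{15}$$

Now put $B=E_k/\Delta\ge b$. By (12), $t_k^2(1+t_k^2)\ge B^2$. This forces $t_k^2\ge B^2/(1+B)\ge bB/(1+b)$. Combining this with (15) yields $y_k^2\ge y_*\underline y_k$ for every $k\ge1$.

Apply the last inequality at an index $j\le k$ where the minimum $\underline y_k$ is attained. There $y_j=\underline y_j=\underline y_k$, so $\underline y_k\ge y_*$. This is the first claim, and the second follows from (15). ■

**Theorem 5** *Consider any instance of (S) or (Q), with rule (E) and parameters satisfying (8).*

*(i) If $\sum\pi_k^2=\infty$, then $\liminf\|g_k\|=0$.*

*(ii) If $\sum\pi_k^2<\infty$, then for all $k\ge1$,*

$$\|g_k\|\ge y_*\|g_0\|\prod_{j=1}^\infty\big(1+\pi_j^2/y_*^2\big)^{-1/2}>0.\tag{16}$$

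*(iii) In case (ii), the iterates converge if and only if $\sum\pi_k<\infty$. In particular, for every constant $\omega<1$ they converge to a nonstationary point.*

**Proof.** Part (i) follows from (10) and Lemma 2 with $a_k=\pi_k$.

For (ii), let $M=\prod_{j\ge1}(1+\pi_j^2/y_*^2)^{1/2}<\infty$. By (5) and Lemma 4, $\pi_kW_k\le MW_0=M/\|g_0\|$. Then (3) gives $\|g_k\|\ge t_k/W_k\ge y_*\|g_0\|/M$.

For (iii), note that the gradients are bounded, since $F(x_k)$ decreases. We have $s_k\ge1/(\Delta W_k)$ by (9), and $s_k=W_k\langle g_k,g_{k+1}\rangle/E_k$ for $k\ge1$. The bounds $W_k\le C/\pi_k$ and $E_k\ge\kappa/\pi_k^2$ therefore give

$$\kappa\pi_k\le s_k\le C\pi_k .$$

Since $\|x_{k+1}-x_k\|\le2s_k$, the iterates converge when $\sum\pi_k<\infty$.

Suppose instead that $\sum\pi_k=\infty$. We have $\|x_{j+1}-x_j-s_jh_j\|\le s_j^2$ and
$$\|h_{j+1}-h_j\|\le\|h_{j+1}-z_j\|+\|z_j-h_j\|\le1/t_{j+1}+2s_j\le C\pi_j .$$
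For $m>k$ put $\Lambda=\sum_{j=k}^{m-1}\pi_j$. There is thus a constant $C'$ with
$$\langle x_m-x_k,h_k\rangle\ge(1-C'\Lambda)\sum_{j=k}^{m-1}s_j .$$
Because $\pi_j\to0$, for every large $k$ we can choose $m$ with $\frac14\le C'\Lambda\le\frac12$. Then $\|x_m-x_k\|\ge\kappa/(8C')$, so the sequence is not Cauchy. ■

The next corollary shows that the exponent in (16) has the right order as $\omega\uparrow1$.

**Corollary 6** *In (S), let $\omega_k\equiv\omega\in[\frac12,1)$ and $x_\infty=\lim x_k$. Then $\|g(x_\infty)\|\ge e^{-C/(1-\omega)}$. If $r_0<\lambda_2$, then also $\|g(x_\infty)\|\le Ce^{-\kappa/(1-\omega)}$. The constants depend only on $A$ and $x_0$.*

**Proof.** The point $x_1$ does not depend on $\omega$. Also $t_1=\|g_1\|/(\omega\|g_0\|)$ and $E_1\ge\omega t_1^2(r_0-r_1)$. So $y_*$ is bounded below independently of $\omega$, and (16) gives the first claim.

Let $\gamma=\lambda_2-r_0>0$. The maximum of the Rayleigh quotient on any plane is at least $\lambda_2$. Hence $r_{k+1}+\Gamma_k\ge\lambda_2$, and (9) gives $c_k^2\Gamma_k\ge\gamma$. Then (13) implies $t_k^2\le C(1+E_{k-1})$, and (11) implies
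$$1+E_k\le(1+E_{k-1})\big(1+C(1-\omega+r_{k-1}-r_{k+1})\big).$$
Consequently $E_k$ and $t_k$ are bounded, independently of $\omega$, for $k\le N=\lfloor1/(1-\omega)\rfloor$.

The matrices $(A-\lambda_1I)(A-\lambda_2I)$ and $(A-\lambda_1I)(\lambda_nI-A)$ are positive semidefinite, so
$$\gamma(r_k-\lambda_1)\le\|g_k\|^2\le\Delta(r_k-\lambda_1).$$
By (3) and (10), $r_k-r_{k+1}\ge\kappa(r_k-\lambda_1)$ for $k\le N$. Since $r_k$ decreases, $\|g_k\|^2\le\Delta^2e^{-\kappa N}$ for all $k\ge N$. ■

### 3.2 Exact line search on general Stiefel manifolds

**Theorem 7** *Let Assumption 1 and (8) hold, and use rule (E). Let $X_*$ be a stationary point at which $H=H_{X_*}$ is positive definite on $\mathcal H_{X_*}$.*

*(i) If $\sum\pi_k^2=\infty$, every run started close enough to $X_*$ has $\inf\|g_k\|=0$.*

*(ii) Let $\sum\pi_k^2<\infty$, and let $Z\in\mathcal H_{X_*}$ be nonzero and not an eigenvector of $H$. Then there are $\varepsilon_0,\kappa>0$ with the following property. If $0<\varepsilon<\varepsilon_0$, $Z'\in\mathcal H_{X_*}$ and $\|Z'-Z\|<\varepsilon_0$, the run from $X_0=R_{X_*}(\varepsilon Z')$ is infinite and $\|g_k\|\ge\kappa\varepsilon$ for all $k$.*

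**Proof.** Let $\mathcal M$ be $\{X_*\}$ in the first case of Assumption 1, and the orbit $\{X_*O\}$ in the second. In a neighbourhood of $\mathcal M$, the form $\langle H_XY,Y\rangle$ is uniformly positive definite on $\mathcal H_X$. There the quantities $F(X)-F(X_*)$, $\|g(X)\|^2$ and $\operatorname{dist}(X,\mathcal M)^2$ are comparable.

Put $m_k=1/W_k\le\|g_k\|$. If $X_k$ is close to $\mathcal M$, then (2) shows that the exact step exists and satisfies

$$\ell_k=\frac{m_k}{\langle H_{X_k}h_k,h_k\rangle}+O(m_k^2),\qquad \kappa m_k^2\le F(X_k)-F(X_{k+1})\le Cm_k^2.\tag{17}$$

By induction, a run started close to $\mathcal M$ stays close to it. Part (i) now follows from (17) and Lemma 2.

For (ii), let $x_k$ be the run for $f(x)=\frac12\langle x,Hx\rangle$ on $\mathcal H_{X_*}$ with $x_0=Z$, and let $\bar w_k$ be its normalized directions. By Theorem 5, this run is infinite and $f_\infty=\inf f(x_k)>0$.

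Let $\varepsilon\to0$ and $Z'\to Z$. Induction on $k$, using (4) and (17), shows that for each fixed $k$,
$$(X_k-X_*)/\varepsilon\to x_k,\qquad g_k/\varepsilon\to Hx_k\ne0,\qquad \varepsilon w_k\to\bar w_k,\qquad Q_k\to I .$$
In particular, $(F(X_k)-F(X_*))/\varepsilon^2\to f(x_k)\ge f_\infty$.

By (5), $m_k\le\pi_k\|g_0\|\le C\varepsilon\pi_k$. The total decrease of $F$ after iteration $K$ is therefore at most $C\varepsilon^2\sum_{k\ge K}\pi_k^2$. Choose $K$ so that this is at most $\frac14\varepsilon^2f_\infty$. Then choose $\varepsilon_0$ so that $F(X_K)-F(X_*)\ge\frac34\varepsilon^2f_\infty$. All iterates satisfy $F(X_k)-F(X_*)\ge\frac12\varepsilon^2f_\infty$, which proves the claim. ■

### 3.3 The non-monotone line search

**Theorem 8** *Let Assumption 1 hold, and let $g(X_0)$ be nonzero and not an eigenvector of $H_{X_0}$. Fix $\omega_k\equiv\omega>0$ and the constants of rule (N). Suppose that either*

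*(a) $\omega<1$ and $\varphi_k\equiv1$; or*

*(b) $\varphi_k\le\bar\varphi$ for a fixed $\bar\varphi<1$, and $\langle H_{X_0}Y,Y\rangle>0$ for all nonzero $Y\in\mathcal H_{X_0}$.*

*Then, for all sufficiently small $\varepsilon>0$, the run for the objective $\varepsilon F$ with rule (N) is infinite. It converges to a nonstationary point at distance $O(\varepsilon\log(1/\varepsilon))$ from $X_0$.*

**Proof.** Divide gradients and reference values by $\varepsilon$, and multiply $w_k$ by $\varepsilon$. All of these then refer to $F$, and (3), (4) and (7) are unchanged. With $\nu=\varepsilon/\delta_2$ and $m_k=1/W_k\le\|g_k\|$, the test (6) becomes

$$F(X_{k+1})\le\mu_k-\delta_1m_k\ell_k-\ell_k^2/\nu .$$

Throughout the proof, $\nu$ is small and constants do not depend on it.

*Step lengths.* Write $\mu_k-F(X_k)=\nu b_k^2$ with $b_k\ge0$, so that $b_0=0$. By (1),
$$\ell_k^2/\nu\le\mu_k-F(X_{k+1})\le\nu b_k^2+m_k\ell_k+L\ell_k^2 .$$
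For $L\nu\le\frac12$ this implies $\ell_k\le2\nu(m_k+b_k)$. Then (7) gives
$$b_{k+1}^2\le\eta(1+4L\nu)(b_k+2m_k)^2\le\tfrac{1+\eta}2(b_k+2m_k)^2 .$$
Since $m_k$ is bounded and $\frac{1+\eta}2<1$, it follows that

$$\ell_k\le C\nu,\qquad \sum_{k\le N}\ell_k\le C\nu\sum_{k\le N}m_k\tag{18}$$

as long as the run is defined.

*Angles.* Choose a closed neighbourhood $U$ of $X_0$ on which $\|g\|\ge\|g_0\|/2$. In case (b), require also that $\langle H_XY,Y\rangle\ge\kappa\|Y\|^2$ for $X\in U$ and $Y\in\mathcal H_X$. Suppose that $X_0,\dots,X_N\in U$. For $k<N$ put
$$V_k=Q_k^Tg_{k+1}-g_k=\ell_kH_{X_k}h_k+O(\ell_k^2).$$
Then $\tau_{k+1}=\langle V_k,w_k\rangle$. In case (b) this number lies in $(0,L\ell_kW_k]$. So in both cases $d_0,\dots,d_N$ are defined and $\sigma_{k+1}>0$.

We use the exterior product on $\mathbb R^{n\times p}$, with $\|u\wedge v\|^2=\|u\|^2\|v\|^2-\langle u,v\rangle^2$. Let $B_k=g_k\wedge w_k$, so that $\|B_k\|=t_k$ and $B_0=0$. Letting $Q_k$ act on both factors, we obtain from (4), (1), (3) and (18)

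$$B_{k+1}=\sigma_{k+1}Q_k(B_k+V_k\wedge w_k),\qquad \Big|\frac{t_{k+1}}{\sigma_{k+1}}-t_k\Big|\le L\ell_kW_k\le C_1\nu(1+t_k).\tag{19}$$

By hypothesis, $G=(H_{X_0}h_0)\wedge w_0\ne0$. We claim that

$$\sum_{k\le N}m_k\le C\log(1/\nu),\tag{20}$$

with $C$ independent of $N$.

*Case (a).* Here $\sigma_k=\sigma=1/\omega>1$. Fix $\bar\sigma\in(1,\sigma)$. By (19), there is $C_2\ge1$ such that $t_k\ge C_2\nu$ implies $t_{k+1}\ge\bar\sigma t_k$.

We show that this threshold is reached in a bounded number of steps. The first trial length is $\bar\alpha_0\omega\delta_2\nu\|g_0\|$, and all lengths up to $(1-\delta_1)m_0/(L+1/\nu)$ are accepted. Hence $\ell_0\ge\kappa_0\nu$ for some $\kappa_0>0$. Choose $K\ge1$ with $\kappa_0\sigma^K\|G\|\ge2C_2$.

If $N<K$, then (20) is immediate. Otherwise, (18) and (19) give $X_k=X_0+O(\nu)$ and $t_k=O(\nu)$ for $k\le K$. For these $k$ we therefore have $w_k=w_0+O(\nu)$, and also $Q_k=I+O(\nu)$. Thus $B_{k+1}=\sigma(B_k+\ell_kG)+O(\nu^2)$ for $k<K$, and
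$$t_K=\|G\|\sum_{j<K}\sigma^{K-j}\ell_j+O(\nu^2)\ge C_2\nu .$$
It follows that $t_k\ge\bar\sigma^{k-K}\nu$ for $K\le k\le N$. By (3), $m_k\le C\min\{1,1/t_k\}$ for these $k$, and summation proves (20).

*Case (b).* Here $\sigma_{k+1}\ge(1-\bar\varphi)/(\omega L\ell_kW_k)$. Hence
$$t_1=\sigma_1\|\ell_0G+O(\ell_0^2)\|\ge\kappa_1>0 .$$
If $t_k\ge\kappa_1$, then $t_k/W_k\ge\kappa$ by (3). So (19) and (18) give
$$t_{k+1}\ge\tfrac12\sigma_{k+1}t_k\ge\kappa_2/\ell_k\ge\kappa_1 .$$
By induction, $m_{k+1}\le C/t_{k+1}\le C\ell_k$ for $1\le k<N$. Now (18) yields $\sum_{k\le N}m_k\le C+C\nu\sum_{k\le N}m_k$. The sum is therefore bounded, which proves (20).

*Conclusion.* By (1), (18) and (20),
$$\|X_{N+1}-X_0\|\le L\sum_{k\le N}\ell_k\le C\nu\log(1/\nu).$$
For small $\nu$ this places $X_{N+1}$ in $U$. By induction the run is infinite, stays in $U$ and has finite length. Its limit lies in $U$, which contains no stationary point. ■

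## 4 Examples on the linear eigenvalue problem

Let $F(X)=\frac12\operatorname{tr}(X^TAX)$ and $\mathcal H_X=\{Y:X^TY=0\}$. Replacing $A$ by $-2A$ gives the test problem of [1]. Here
$$H_XY=(I-XX^T)AY-YX^TAX .$$
At a minimizer $X_*$, the eigenvalues of this operator are $\lambda_j-\lambda_i$ for $i\le p<j$.

Suppose that $\lambda_p<\lambda_{p+1}$ and that $A$ has at least three distinct eigenvalues. Then $H_{X_*}$ is positive definite and is not a multiple of the identity. The hypothesis on $Z$ in Theorem 7(ii) thus holds for almost every $Z$. For such a $Z$ and small $s>0$, the point $X_0=R_{X_*}(sZ)$ also satisfies both hypotheses on $X_0$ in Theorem 8, because $g(X_0)/s\to H_{X_*}Z$ as $s\to0$.

**Corollary 9** *Let $n\ge3$ and $1\le p<n$. Fix the constants of rule (N) and constant parameters $\omega>0$, $\varphi\in[0,1]$. The method satisfies $\inf\|g_k\|=0$ for every $C^3$ objective and every starting point if and only if $\varphi=1$ and $\omega\ge1$. For any other pair $(\omega,\varphi)$, there is a linear eigenvalue problem on $St(n,p)$ with a run converging to a nonstationary point.*

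**Proof.** If $\varphi=1$ and $\omega\ge1$, apply Lemma 2 with $a_k=1$. Otherwise apply Theorem 8 with $A=\operatorname{diag}(1,\dots,n)$ and $X_0$ as above. ■

**The restriction on the weights in [1].** The proof of Theorem 4 in [1] needs $|\sigma_k|\le1$, where $\sigma_k$ is denoted there by $c_k$. By (4), this means
$$|(1-\tau_k)\varphi_k-1|\le\omega|\tau_k|.\tag{21}$$
The intervals printed in that proof, which apply when $\tau_k<1$, amount instead to $|(2-\tau_k)\varphi_k-1|\le\omega|\tau_k|$. The choice $\varphi_k\equiv\frac12$ always satisfies the printed condition for $\omega\ge1$, yet it fails by Corollary 9. The theorem is therefore false with the printed intervals. With (21) in their place, its conclusion follows from the proof of Lemma 2, which uses only the bounds (1).

**Parameters tending to one.** Take $\omega_k=(k/(k+1))^\theta$ for $k\ge1$, so that $\pi_k=(k+1)^{-\theta}$. Theorem 5 gives Table 1 for every instance of (S) and (Q).

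Table 1: Behaviour under exact line search for $\omega_k=(k/(k+1))^\theta$

| Range of $\theta$ | Gradients | Iterates |
|---|---|---|
| $0<\theta\le1/2$ | lower limit of the norms is zero | have a stationary cluster point |
| $1/2<\theta\le1$ | bounded away from zero | do not converge |
| $\theta>1$ | bounded away from zero | converge to a nonstationary point |

## 5 Conclusions

With exact line searches and nondecreasing $\omega_k<1$, the condition $\omega\ge1$ can be relaxed on the sphere precisely to $\sum(\omega_1\cdots\omega_k)^2=\infty$. Beyond that limit, every eigenvalue computation that does not finish within one step fails. For $p>1$ we have proved the corresponding statement only near nondegenerate minimizers. With the non-monotone line search and $n\ge3$, the only globally convergent choices of constant parameters are the pure FR weight with $\omega\ge1$. Our counterexamples for that line search use objectives that are small relative to $\delta_2$, and we have not determined its behaviour at other scales.
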